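\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bk}{\boldsymbol{\kappa}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The Exact Cost of Estimation and Good Selection\\ in Parallel Simulation with Random Completion Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Parallel ranking and selection procedures must cope with replications whose run time $T$ is random and depends on the output. The standard response is to finish every replication and to measure cost by variance times mean run time. We determine what the best possible procedure achieves when replications may be inspected and aborted. Let $R(w)$ be the least mean squared error with which the output can be predicted from a partial run of expected length $w$, and let $\kappa=(\int_0^\infty\sqrt{-R'})^2$. For outputs in $[0,1]$ and $E\sqrt T<\infty$ we prove the following. (i) The shortest confidence interval that $c$ cores can deliver in time $t$ has asymptotic length $P(T>t)+2z_\alpha\sqrt{\kappa/(ct)}$, however fast $c$ grows. (ii) Under a balance condition on the longest runs, an analogous exact law governs good selection among $k$ systems with equal means. (iii) One procedure, which knows nothing about the systems and has finite-sample guarantees, attains both limits. The lower bounds apply to every valid procedure, even one tuned to the instance. The constant $\kappa$ can be arbitrarily smaller than the classical cost, and it can be finite when the mean run time is infinite.
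\end{abstract}

\section{Introduction}

Ranking and selection (R\&S) addresses the problem
\[
\max_{i\in\{1,\dots,k\}}\ \mu_i=E[X_i],
\]
where system $i$ can be studied only by running a stochastic simulation with output $X_i$. A procedure has the \emph{probability of good selection} (PGS) guarantee if, whatever the means, it returns a system $K$ such that $\max_i\mu_i-\mu_K\le\delta$ with probability at least $1-\alpha$. On a computer with $c$ cores, the user pays for this guarantee in wall-clock time.

That cost is hard to analyze because the run time $T$ of a replication is random and may depend on its output, so that the first replications to finish form a biased sample. Heidelberger (1988) and Glynn and Heidelberger (1991) analyzed several parallel estimators in this setting. Luo et al.\ (2015) and Ni et al.\ (2015) brought the issue into R\&S. The Good Selection Procedure of Ni et al.\ rests on two principles. First, replications are completed and used in an order fixed in advance. Second, a system with variance $\sigma^2$ is charged $\sigma^2E[T]$, following Glynn and Whitt (1992), so computing time is divided in proportion to $\sigma\sqrt{E[T]}$.

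Later work has improved the dependence on $k$ (Hassidim et al.\ 2020, Zhong and Hong 2022) and has found the instance-wise complexity of best-arm identification up to constants (Aronow et al.\ 2026, Yao et al.\ 2026). These results count replications. Random run times and partial feedback have been studied for particular allocation rules and estimators (Jia 2012, Grover et al.\ 2018, Wang et al.\ 2024). To our knowledge, the question behind the two principles has not been answered: how accurate a decision can $c$ cores deliver in time $t$, by any method?

In this paper we (i) identify the true cost $\kappa$ of a simulated system, (ii) construct a procedure that operates at this cost, and (iii) prove that no valid procedure does better.

\textbf{Theoretical contributions.} For outputs in $[0,1]$, the shortest confidence interval and the smallest PGS tolerance available at time $t$ are, to first order,
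\begin{equation}\label{eq:laws}
P(T>t)+2z_\alpha\sqrt{\frac{\kappa}{ct}}
\qquad\text{and}\qquad
\max_iP_i(T>t)+\sqrt{\frac{B_\alpha(\kappa_1,\dots,\kappa_k)}{ct}} .
\end{equation}
Here $z_\alpha=\Phi^{-1}(1-\alpha)$, and $B_\alpha$ is the minimal budget of the classical normal selection problem with known variances. For two systems, $B_\alpha=z_\alpha^2(\sqrt{\kappa_1}+\sqrt{\kappa_2})^2$. Theorems~\ref{thm:ci} and~\ref{thm:sel} give the precise statements. The lower bounds cover every adaptive way of starting, pausing, resuming and aborting replications, and every estimator, biased or not.

\textbf{Practical contributions.} We characterize when finishing every replication is efficient, and show that $\sqrt\kappa$ should replace $\sigma\sqrt{E[T]}$ in dividing time between two systems. The laws \eqref{eq:laws} also say how many cores can be put to use. Linear speedup persists exactly while $ct\,P(T>t)^2\to0$. By comparison, finishing order $ct$ prescribed replications by time $t$ requires $ct\,P(T>t)\to0$.

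Several ingredients are borrowed. Aborting at random and reweighting is Russian roulette (Kahn 1956), and we use the augmented estimator of Robins and Rotnitzky (1992). The closest work is that of Rhee and Glynn (2015) and Kahal\'e (2020), who optimize such randomization over a fixed sequence of levels within a given family of estimators. Our formula for $\kappa$ extends their solutions to path-dependent rules, using isotonic regression (Barlow et al.\ 1972) and Weber's (1992) prevailing charges. Bounding unseen outputs by their range follows Manski (1989). Efficiency bounds for adaptive experiments without abortable runs appear in Armstrong (2022) and Adusumilli (2022), and the two-system argument in Lemma~\ref{lem:ideal} is the latter's. What is new is the converse over all procedures, the laws \eqref{eq:laws}, and their attainment with finite-sample validity.

In \S\ref{sec:design} we set up the model and define $\kappa$ and $B_\alpha$. In \S\ref{sec:proc} we give the procedure and the main theorems, and \S\ref{sec:ex} contains examples. Full proofs are in the appendices.

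\section{Design Principles for Abortable Replications}\label{sec:design}

Time is measured in ticks. We fix $\alpha\in(0,1/2)$ and a finite alphabet $\mathcal A$ of progress reports.

\begin{assumption}[Replications]
A replication is a finite random sequence $(Z_1,\dots,Z_{T-1},X)$ with $Z_j\in\mathcal A$ and $X\in[0,1]$. Its $j$th tick of work reveals $Z_j$ if $j<T$, and reveals completion and $X$ if $j=T$. Replications are independent, and those of system $i$ have an unknown law $P_i$, which is otherwise arbitrary.
\end{assumption}

\begin{assumption}[Cores]
In each tick, each of $c$ cores may advance one new or unfinished replication, and no two cores advance the same one. Decisions may be randomized and may use everything seen so far. Decisions and communication take no time.
\end{assumption}

When $|\mathcal A|=1$ the simulator is a \emph{black box}: an unfinished run reveals only that it is unfinished. The known range replaces the usual normality assumption.

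\subsection{Guarantees at a Deadline}

An interval for the mean of one system is \emph{valid} if, under every law, it lies above the mean with probability at most $\alpha$ and below the mean with probability at most $\alpha$. A selection procedure reports a system $K$ and a tolerance $\hat\delta$. It is \emph{valid} if $P(\max_i\mu_i-\mu_K>\hat\delta)\le\alpha$ on every instance. We call $[0,1]$ and $\hat\delta=1$ the \emph{trivial answers}; they are never wrong. Any PGS procedure becomes a valid procedure with deadline $t$ if it gives the trivial answer whenever it has not stopped by then.

\subsection{Allocating Time within a Replication}

Fix a law $P$ with output mean $\mu$ and variance $\sigma^2$. Let $M_j$ be the conditional mean of $X$ given the first $j$ ticks. Define
\begin{equation}\label{eq:kappa}
R(w)=\inf\{E(X-M_\tau)^2: E\tau\le w\},\qquad
\kappa=\Big(\int_0^\infty\sqrt{-R'(w)}\,dw\Big)^2,
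\end{equation}
where $\tau$ ranges over randomized stopping times with $0\le\tau\le T$. The function $R$ is convex and falls continuously from $\sigma^2$ to $0$, so $\kappa>0$ if $\sigma>0$.

\begin{proposition}\label{prop:kappa}
Let $\sigma>0$.
\begin{enumerate}[label=(\roman*),nosep]
\item If $ET<\infty$, then $\kappa\le\sigma^2ET$. Equality holds if and only if $\Var(M_\tau)\le\sigma^2E\tau/ET$ for every $\tau$.
\item $\kappa\le2E[\sqrt T]\,E[(X-\mu)^2\sqrt T]$.
\item For a black box with $X$ independent of $T$, we have $\sigma^2(E\sqrt T)^2\le\kappa\le2\sigma^2(E\sqrt T)^2$. If also $ET<\infty$, then $\kappa=\sigma^2ET$ if and only if $E[T-j\mid T>j]\le ET$ whenever $P(T>j)>0$.
\end{enumerate}
\end{proposition}

Thus the classical cost is correct precisely when no partial run resolves variance faster than a complete run.

\subsection{Allocating Time across Systems}

In the \emph{ideal problem} there are $k\ge2$ unknown means $h_i\in\mathbb R$ and known variances $\bk=(\kappa_1,\dots,\kappa_k)$. A strategy fixes step lengths $\zeta_1,\dots,\zeta_J>0$, whose sum is its \emph{duration}. In step $j$ it adaptively chooses a system $i$ and observes an independent $N(h_i,\kappa_i/\zeta_j)$ variable. It then selects a system $K$. Randomization is allowed. The \emph{error} at $h$ is $P_h(h_K<\max_ih_i-1)$. Let $B_\alpha(\bk)$ be the infimum of the durations of strategies whose error is at most $\alpha$ for all $h$.

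For $k=2$ the optimum divides time in proportion to $\sqrt{\kappa_i}$ (Lemma~\ref{lem:ideal}).

\section{The Roulette Selection Procedure}\label{sec:proc}

The Roulette Selection Procedure (RSP) splits each mean into a head $\nu_i=E_i[X;T\le L]$ and a tail $E_i[X;T>L]$. Almost all of the work goes to the heads. A small stream of long runs, started early, brackets the tails.

\subsection{Ingredients}

\textbf{Roulette runs.} A \emph{design} $D=(G,m)$ assigns to each word $u$ of reports a number $G(u)\in(0,1]$ and a forecast $m(u)\in[0,1]$. We require that $G(\emptyset)=1$ and that $G$ not increase when a word is extended. A roulette run draws $U$ uniformly from $(0,1)$ and starts a replication. Having seen $u$, it executes the next tick if $U\le G(u)$ and aborts otherwise. It returns
\begin{equation}\label{eq:Y}
Y=m(\emptyset)+\sum_{\text{executed ticks }u\to u'}\frac{m(u')-m(u)}{G(u)},
\end{equation}
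where $m(u')$ means $X$ at completion. Averaging over $U$ makes the sum telescope to $X$, so $Y$ is unbiased under every law.

For the heads, we cut replications off after $L$ ticks and give them output $0$ if unfinished. Let $\mathcal D_L$ be the set of designs on words of length less than $L$ with $G\ge1/L$. Write $V(D)$ for the variance of $Y$ and $W(D)$ for the expected number of ticks executed.

\textbf{Batches.} Suppose we have a design, estimates $\hat V,\hat W$ of its variance and work, and a number $\hat\kappa>\hat V\hat W$. A \emph{batch of size $w$} averages $N_w=\lceil w/\hat W\rceil$ roulette runs and adds independent $N(0,\hat\kappa/w-\hat V/N_w)$ noise.

\textbf{Parameters.} The inputs are $c$, $t$, $\alpha$ and a tuning parameter $\varepsilon\in(0,\alpha)$. Put
\[
n=ct,\qquad N=\lceil\varepsilon n\rceil+1,\qquad s=\min\{t,\lceil\varepsilon^6n\rceil\},\qquad s_0=\lceil\varepsilon s\rceil .
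\]
For each vector $\hat\bk$ of positive multiples of $\varepsilon$, fix an ideal strategy with error at most $\alpha-\varepsilon$ and duration $\hat B\le B_{\alpha-\varepsilon}(\hat\bk)+\varepsilon$. Let $L$ be the largest positive integer with $A_L\le\log(n/c)$. The constants $A_L$ do not depend on the instance and are specified after Lemma~\ref{lem:batch}. If there is no such $L$, or $L>s_0$, or $(k+A_L)A_Ln^{-1/8}>\varepsilon/2$, then RSP gives the trivial answer. None of these occurs for large $t$.

\subsection{Statement of the Procedure}

Runs are placed in a common first-in-first-out queue, and a free core takes the next one.

\begin{enumerate}
\item \textbf{(Stage 0)} For each system, run $\lceil\sqrt n\rceil$ replications cut off at $L$. Choose the design in $\mathcal D_L$ that minimizes $VW$ under their empirical law, with values $\hat V_i,\hat W_i$. Let $\hat\kappa_i$ be the least multiple of $\varepsilon$ that is at least $\hat V_i\hat W_i+\varepsilon$.

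\item \textbf{(Stage 1)} For each system, release $N$ runs, each with its own uniform $U$. Tick $j$ of a run is executed if $j\le s$ and $U\le j^{-1/2}$. Let $Y^-=X\sqrt T$ if the run completes with $T>L$, and $Y^-=0$ otherwise. Let $Y^+=\sqrt s$ if the run executes $s$ ticks without completing, and $Y^+=Y^-$ otherwise. From the sample means $\bar Y^\pm$ and sample variances $S_\pm^2$, form
\[
l_i=\bar Y^--g_-,\quad r_i=\bar Y^++g_+,\qquad
g_\pm=\sqrt{\frac{2S_\pm^2\log(8k/\varepsilon)}{N}}+\frac{7\sqrt s\log(8k/\varepsilon)}{3(N-1)} .
\]
Let $b_i$ be the sample mean of $Y^-\one\{T\le s_0\}$.

\item \textbf{(Stage 2)} Begin as soon as every Stage 1 run has ended or executed $s_0$ ticks, so that the $b_i$ are known. Put $\delta_0=\sqrt{\hat B/(ct)}$ and follow the ideal strategy for $\hat\bk$. When step $j$ asks for system $i$, compute a fresh batch $\xi$ of size $\zeta_j/\delta_0^2$ and pass it $(\xi+b_i)/\delta_0$. Let $K$ be its selection.

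\item \textbf{(Stage 3)} When Stages 1 and 2 have ended, report $K$ and
\[
\hat\delta=\delta_0+\max_i(r_i-b_i)-(l_K-b_K).
\]
\end{enumerate}

For an interval ($k=1$), Stage 2 is a single batch $\xi$ of size $n$, and RSP reports
\[
\big[\,\xi+l_1-z_{\alpha-\varepsilon}\sqrt{\hat\kappa_1/n},\ \ \xi+r_1+z_{\alpha-\varepsilon}\sqrt{\hat\kappa_1/n}\,\big].
\]
In both cases RSP halts with the trivial answer if it has not finished by time $(1+\sqrt\varepsilon)t$.

\subsection{Guaranteeing Validity and Optimality}

\begin{theorem}\label{thm:valid}
For all $c$, $t$ and $\varepsilon$, RSP is valid and stops by time $(1+\sqrt\varepsilon)t$.
\end{theorem}

In the next two theorems $t\to\infty$, the number of cores $c=c(t)\ge1$ is arbitrary, and $\eta\in(0,1)$ is fixed. Each system has a fixed law with $\sigma>0$ and $E\sqrt T<\infty$. How small $\varepsilon$ must be may depend on these laws, on $\alpha$ and on $\eta$.

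\begin{theorem}[Estimation]\label{thm:ci}
Let $\Lambda=P(T>t)+2z_\alpha\sqrt{\kappa/(ct)}$.
\begin{enumerate}[label=(\alph*),nosep]
\item For all small $\varepsilon$, the RSP interval has length at most $(1+\eta)\Lambda$ with probability tending to one.
\item Every valid interval that is delivered by time $t$ satisfies $\limsup P(\text{length}\le(1-\eta)\Lambda)<1$.
\end{enumerate}
\end{theorem}

For selection, write $p_i(x)=P_i(T>x)$, $e_i(x)=E_i[X;T>x]$, $p=\max_ip_i$, and
\[
\delta^*=p(t)+\sqrt{B_\alpha(\bk)/(ct)} .
\]

\begin{assumption}[Balanced stragglers]\label{as:bal}
For every $y>0$,
\[
\sup_{x\ge yt}\ \max_{i,j}\ \big\{|p_i(x)-p_j(x)|+|e_i(x)-e_j(x)|\big\}=o(\delta^*).
\]
\end{assumption}

This holds for arbitrary systems if $ct\,p(yt)^2\to0$ for every $y$, and in particular if $c$ is bounded. It holds for arbitrary $c$ if the laws of $(X,T)$ agree across systems beyond some run time.

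\begin{theorem}[Good selection]\label{thm:sel}
Let $k\ge2$ and let Assumption~\ref{as:bal} hold.
\begin{enumerate}[label=(\alph*),nosep]
\item For all small $\varepsilon$, RSP has $P(\hat\delta\le(1+\eta)\delta^*)\to1$.
\item If $\mu_1=\dots=\mu_k$, every valid procedure that stops by time $t$ has $\limsup P(\hat\delta\le(1-\eta)\delta^*)<1$.
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch of Proof]
Each tick of a replication resolves some of the variance of $X$. We pool these amounts into a rate $\gamma$ that never increases along a run. The design with $G\propto\sqrt\gamma$ has variance times work equal to $\kappa$, and its batches imitate the ideal problem. This gives the upper bounds.

Conversely, we tilt each tick by its increment of $M$ divided by $\sqrt\gamma$. The tilt moves the mean at rate $\sqrt\kappa$, yet no schedule collects more than one unit of information about it per tick. A Skorokhod embedding then turns any parallel procedure into an ideal strategy. Finally, the outputs of runs longer than $t$ can be changed without being noticed, which accounts for the first term in \eqref{eq:laws}.
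\end{proof}

The tolerance may also be prescribed in place of the deadline.

\begin{corollary}\label{cor:pgs}
For systems as above, let $\delta\to0$ with $t_\delta:=B_\alpha(\bk)/(c\delta^2)\to\infty$ and $p(yt_\delta)=o(\delta)$ for every $y>0$. A variant of RSP with inputs $c,\delta,\alpha,\varepsilon$ has the PGS guarantee on every instance and, for small $\varepsilon$, stops by time $(1+\eta)t_\delta$ with probability tending to one. If the means are equal, no PGS procedure stops by time $(1-\eta)t_\delta$ with probability tending to one.
\end{corollary}

\section{Examples and Scope}\label{sec:ex}

\textbf{Rare long runs.} Consider a black box with $T=H$ with probability $q$ and $T=1$ otherwise. Let $\sigma_H^2=\Var(X\mid T=H)$. If $\sigma_H^2/(H-1)\le\sigma^2-q\sigma_H^2$, then $R$ falls in two linear pieces and
\[
\sqrt\kappa=\sqrt{\sigma^2-q\sigma_H^2}+q\sigma_H\sqrt{H-1}.
\]
For $q=0.01$, $H=10{,}001$ and $\sigma_H=\sigma$, this gives $\kappa\approx3.98\sigma^2$, whereas $\sigma^2ET=101\sigma^2$.

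\textbf{Fixed run times.} Suppose that $T$ is constant and that tick $j$ resolves a deterministic variance proportional to $r^{2j}$ with $0<r<1$, as for a discounted sum of reported i.i.d.\ costs. Then $\kappa\le\sigma^2(1+r)/(1-r)$ for every horizon $T$.

\textbf{Heavy tails.} Let $P(T>x)\sim x^{-a}$ with $a>1/2$. By Theorem~\ref{thm:ci}, speedup is linear exactly when $c=o(t^{2a-1})$. Finishing order $ct$ prescribed replications requires $c=o(t^{a-1})$. The half moment cannot be dropped. In the setting of Proposition~\ref{prop:kappa}(iii), $E\sqrt T=\infty$ gives $\kappa=\infty$, and the proof of Theorem~\ref{thm:ci}(b) then applies with any finite number in place of $\kappa$.

\textbf{Limitations.} Optimality is asymptotic with $k$ fixed, and the parameters of RSP are chosen for the proofs and have not been tested numerically. We have no closed form for $B_\alpha$ when $k\ge3$. The model excludes cloning of replications and common random numbers.

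\section*{References}
\begingroup\small
\begin{description}[nosep,font=\normalfont]
\item Adusumilli, K. 2022. Neyman allocation is minimax optimal for best arm identification with two arms. arXiv:2204.05527.
\item Armstrong, T.~B. 2022. Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.
\item Aronow, P.~M., N. Kallus, P. Lopatto. 2026. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529.
\item Barlow, R.~E., D.~J. Bartholomew, J.~M. Bremner, H.~D. Brunk. 1972. \emph{Statistical Inference under Order Restrictions}. Wiley.
\item Glynn, P.~W., P. Heidelberger. 1991. Analysis of parallel replicated simulations under a completion time constraint. \emph{ACM Trans.\ Model.\ Comput.\ Simul.} 1, 3--23.
\item Glynn, P.~W., W. Whitt. 1992. The asymptotic efficiency of simulation estimators. \emph{Oper.\ Res.} 40, 505--520.
\item Grover, A., et al. 2018. Best arm identification in multi-armed bandits with delayed feedback. arXiv:1803.10937.
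\item Hassidim, A., R. Kupfer, Y. Singer. 2020. An optimal elimination algorithm for learning a best arm. arXiv:2006.11647.
\item Heidelberger, P. 1988. Discrete event simulations and parallel processing: statistical properties. \emph{SIAM J.\ Sci.\ Stat.\ Comput.} 9, 1114--1132.
\item Jia, Q.-S. 2012. Efficient computing budget allocation for simulation-based optimization with stochastic simulation time. arXiv:1206.5865.
\item Kahal\'e, N. 2020. Randomized dimension reduction for Monte Carlo simulations. \emph{Management Sci.} 66, 1421--1439.
\item Kahn, H. 1956. Use of different Monte Carlo sampling techniques. \emph{Symposium on Monte Carlo Methods}. Wiley.
\item Luo, J., L.~J. Hong, B.~L. Nelson, Y. Wu. 2015. Fully sequential procedures for large-scale ranking-and-selection problems in parallel computing environments. \emph{Oper.\ Res.} 63, 1177--1194.
\item Manski, C.~F. 1989. Anatomy of the selection problem. \emph{J.\ Human Resources} 24, 343--360.
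\item Maurer, A., M. Pontil. 2009. Empirical Bernstein bounds and sample variance penalization. \emph{COLT}.
\item Ni, E.~C., D.~F. Ciocan, S.~G. Henderson, S.~R. Hunter. 2015. Efficient ranking and selection in parallel computing environments. arXiv:1506.04986.
\item Rhee, C.-H., P.~W. Glynn. 2015. Unbiased estimation with square root convergence for SDE models. \emph{Oper.\ Res.} 63, 1026--1043.
\item Robins, J.~M., A. Rotnitzky. 1992. Recovery of information and adjustment for dependent censoring using surrogate markers. \emph{AIDS Epidemiology}. Birkh\"auser.
\item Wang, G., J. Blanchet, P.~W. Glynn. 2024. When are unbiased Monte Carlo estimators more preferable than biased ones? arXiv:2404.01431.
\item Weber, R. 1992. On the Gittins index for multiarmed bandits. \emph{Ann.\ Appl.\ Probab.} 2, 1024--1033.
\item Yao, J., J. Zhao, X. Zhou. 2026. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703.
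\item Zhong, Y., L.~J. Hong. 2022. Knockout-tournament procedures for large-scale ranking and selection in parallel computing environments. \emph{Oper.\ Res.} 70, 432--453.
\end{description}
\endgroup

\appendix
\renewcommand{\thesection}{A.\arabic{section}}
\section*{Appendices}

\section{Proof of Proposition~\ref{prop:kappa}}

For a word $u$, let $\pi(u)$ be the probability that the first $|u|$ ticks give the reports $u$, which implies $T>|u|$. Words with $\pi(u)>0$ are called \emph{nodes}, and $\mathcal N_L$ is the finite set of nodes with $|u|<L$. Put
\[
v(u)=E[(M_{|u|+1}-M_{|u|})^2\mid u].
\]
A \emph{subtree} is a set of nodes closed under taking prefixes. A function on nodes is \emph{decreasing} if it does not increase when a word is extended.

A randomized stopping time corresponds to a decreasing $f$ with values in $[0,1]$, where $f(u)$ is the probability of executing the tick that follows $u$. Martingale increments are orthogonal, so
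\[
E\tau=\sum\pi f,\qquad E(X-M_\tau)^2=\sum\pi v(1-f).
\]
Hence $R$ is convex and nonincreasing, and $R(L)\le P(T>L)$. Also $R(w)\ge\sigma^2(1-w)$, because $f\le f(\emptyset)\le E\tau$. This proves the properties stated after \eqref{eq:kappa}.

\begin{lemma}\label{lem:tree}
For each $L$ there is a decreasing $\gamma\ge0$ on $\mathcal N_L$ such that, for every function $\chi\ge0$ and every decreasing $f\ge0$,
\begin{equation}\label{eq:iso}
\sum_{\mathcal N_L}\pi v\chi(\gamma)=\sum_{\mathcal N_L}\pi\gamma\chi(\gamma),\qquad
\sum_{\mathcal N_L}\pi v\chi(\gamma)f\le\sum_{\mathcal N_L}\pi\gamma\chi(\gamma)f .
\end{equation}
The numbers $\kappa^{(L)}=(\sum_{\mathcal N_L}\pi\sqrt\gamma)^2$ satisfy $\kappa^{(L)}\le\kappa$ and $\kappa^{(L)}\to\kappa$.
\end{lemma}

In particular, $v=0$ where $\gamma=0$, and $\sum_{\gamma>0}\pi v/\sqrt\gamma=\sqrt{\kappa^{(L)}}$.

\begin{proof}
Let $S_0=\emptyset$. While $S_{j-1}\ne\mathcal N_L$, choose a subtree $S_j\supsetneq S_{j-1}$ of $\mathcal N_L$ that maximizes the $\pi$-weighted average of $v$ over the block $S_j\setminus S_{j-1}$. Define $\gamma$ on that block to be this average $\gamma_j$. Then $\gamma_{j+1}\le\gamma_j$, since otherwise $S_{j+1}$ would have been a better choice than $S_j$. So $\gamma$ is decreasing, and the equality in \eqref{eq:iso} holds block by block.

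For any subtree $S$, the set $S_{j-1}\cup(S\cap S_j)$ is a subtree. By maximality, $\sum_{S\cap(S_j\setminus S_{j-1})}\pi(v-\gamma_j)\le0$. Integrating this over the subtrees $S=\{f>y\}$, $y>0$, and summing over blocks with weights $\chi(\gamma_j)$ proves the inequality.

Define $R_L$ like $R$, with both sums restricted to $\mathcal N_L$. By \eqref{eq:iso}, $\sum\pi v(1-f)\ge\sum\pi\gamma(1-f)$, with equality if $f$ is constant on blocks. The right side is minimized by filling the blocks in order. Thus $R_L$ has slope $-\gamma_j$ on an interval whose length is the $\pi$-mass of block $j$, and $\sqrt{\kappa^{(L)}}=\int\sqrt{-R_L'}$.

We have $R_L\le R\le R_L+P(T>L)$. By convexity $R_L'\to R'$ almost everywhere, and Fatou's lemma gives $\liminf\kappa^{(L)}\ge\kappa$. For the reverse bound, suppose $\kappa<\infty$ and put $g(w)=\sqrt{-R'(w)}+\theta e^{-w}$ with $\theta>0$. The function $1/g$ is nondecreasing, and each tail integral of $-R_L'$ is at most that of $-R'$. Therefore $\int(-R_L')/g\le\int(-R')/g\le\sqrt\kappa$. By Cauchy--Schwarz, $\kappa^{(L)}\le\sqrt\kappa(\sqrt\kappa+\theta)$. Let $\theta\downarrow0$.
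\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:kappa}]
(i) Since $R(ET)=0$, Cauchy--Schwarz gives $\kappa\le\sigma^2ET$, with equality if and only if $R$ is linear on $[0,ET]$. This is the stated condition, because $E(X-M_\tau)^2=\sigma^2-\Var(M_\tau)$.

(ii) Take $\chi=1$ and $f(u)=\sqrt L-\sqrt{|u|+1}$ in \eqref{eq:iso}. This gives $\sum\pi\gamma\sqrt{|u|+1}\le\sum\pi v\sqrt{|u|+1}$, so by Cauchy--Schwarz
\[
\kappa^{(L)}\le\sum\frac{\pi(u)}{\sqrt{|u|+1}}\ \cdot\ \sum\pi(u)v(u)\sqrt{|u|+1}.
\]
The first factor is at most $E\sum_{j\le T}j^{-1/2}\le2E\sqrt T$. The second is at most $\sum_{j\ge1}(\sqrt j-\sqrt{j-1})E(X-M_{j-1})^2$. Now use $E(X-M_{j-1})^2\le E[(X-\mu)^2;T\ge j]$.

(iii) The upper bound is (ii). Let $u_j$ be the word preceding tick $j$, so that $\pi(u_j)v(u_j)=\sigma^2P(T=j)$. Then
\[
\sqrt{\kappa^{(L)}}=\sigma^2E[\gamma(u_T)^{-1/2};T\le L],\qquad
\sqrt{\kappa^{(L)}}\ge E[T\gamma(u_T)^{1/2};T\le L].
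\]
Multiplying, applying Cauchy--Schwarz and letting $L\to\infty$ gives the lower bound. Finally, it suffices to check (i) for $\tau=\min\{T,j\}$, where it reads $P(T\le j)\,ET\le E\min\{T,j\}$. This is equivalent to $E[T-j\mid T>j]\le ET$.
\end{proof}

\section{The Ideal Problem}

\begin{lemma}\label{lem:ideal}
(i) $B_\alpha(\bk)$ is finite, nondecreasing in each $\kappa_i$, and homogeneous of degree one. It is at least $z_\alpha^2(\sqrt{\kappa_1}+\sqrt{\kappa_2})^2$, with equality if $k=2$.

(ii) Suppose that for every $H$ and every $\alpha'>\alpha$, some strategy of duration at most $d$ has error at most $\alpha'$ on $[-H,H]^k$. Then for every $d'>d$ there is $\alpha''<\alpha$ with $B_{\alpha''}(\bk)\le d'$. In particular $B_\alpha(\bk)\le d$, and $B_{\alpha''}(\bk)\to B_\alpha(\bk)$ as $\alpha''\uparrow\alpha$.
\end{lemma}

\begin{proof}
(i) One long step per system gives finiteness, adding noise gives monotonicity, and rescaling the steps gives homogeneity. For $k=2$, divide duration $d$ in proportion to $\sqrt{\kappa_i}$ and choose the larger observation. The error is at most $\Phi(-\sqrt d/(\sqrt{\kappa_1}+\sqrt{\kappa_2}))$.

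For the lower bound, take $(h_1,h_2)=\pm x(\sqrt{\kappa_1},-\sqrt{\kappa_2})$ with $x>1/(\sqrt{\kappa_1}+\sqrt{\kappa_2})$, and fix the other means far below. Whichever system is chosen in step $j$, its observation can be generated from an $N(\pm x,1/\zeta_j)$ variable. The Neyman--Pearson lemma gives $\alpha\ge\Phi(-x\sqrt d)$. Let $x$ decrease to its lower limit.

(ii) Duration $(d'-d)/2$, divided in proportion to $\kappa_i$, yields independent $Y_i\sim N(h_i,\omega^2)$ with a common variance. We use one such sample before the given strategy and an independent one after it.

Consider the later sample first. Let $E_j=\{Y_j\ge Y_i+x\text{ for all }i\ne j\}$, where $ke^{-x/\omega^2}\le\alpha/2$. If some $E_j$ occurs, change the selection to $j$. Let $*$ be a best system. If $h_j<h_*-1$, exchanging coordinates $j$ and $*$ in the normal density shows that $P(E_j)\le e^{-x/\omega^2}P(E_*)$. Moreover $P(E_*)\ge q_0>0$, where $q_0$ is its value at $h=0$. Hence an error probability $e$ becomes at most $(1-q)e+q\alpha/2$, where $q=P(\bigcup_jE_j)\ge q_0$. If $e\le\alpha+q_0\alpha/4$, the result is at most $\alpha''=\alpha-q_0\alpha/4$.

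It remains to achieve this $e$ for all $h$. Choose $y$ so that, except with probability $q_0\alpha/8$, the earlier sample has $\max_i|Y_i-h_i|\le y$. Call $i$ live if $Y_i\ge\max_jY_j-2y$, and put $H=3y+2$. Subtract $\max_jY_j$ from all further observations of live systems, and replace the other systems by artificial ones with mean $-H$. Outside the exceptional event, $*$ is live, all means lie in $[-H,H]$, and the artificial systems are more than $1$ below $*$. Now apply the given strategy with $\alpha'=\alpha+q_0\alpha/8$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:valid} and the Upper Bounds}

Write $\rho(L)=E[\sqrt T;T>L]$. If $E\sqrt T<\infty$, then $\rho(L)\to0$ and $\sqrt x\,P(T>x)\to0$.

\begin{lemma}\label{lem:design}
If $E\sqrt T<\infty$, then $\limsup_{L\to\infty}\min_{D\in\mathcal D_L}V(D)W(D)\le\kappa$.
\end{lemma}

\begin{proof}
Fix $\theta>0$ and $\ell$. Take $\gamma$ from Lemma~\ref{lem:tree} at depth $\ell$, extended by zero to all words. Put $\Gamma(u)=\sqrt{\gamma(u)}+\theta/\sqrt{|u|+1}$ and $G=\Gamma/\Gamma(\emptyset)$. Let $m(u)=E[X\mid u]$ for $|u|\le\ell$, with value zero if $\pi(u)=0$, and keep $m$ unchanged beyond depth $\ell$.

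Let $G_j$ be the value of $G$ before tick $j$, and let $I_j=\one\{U\le G_j\}$. Without a cutoff, \eqref{eq:Y} becomes
\[
Y=\mu+\sum_{j\le\min\{\ell,T\}}(M_j-M_{j-1})\frac{I_j}{G_j}+(X-M_\ell)\frac{I_T}{G_T}.
\]
Given the replication, $I_iI_j/(G_iG_j)$ has mean $1/G_i$ for $i\le j$, and $G_i$ is determined before tick $i$. The terms are therefore orthogonal. By Lemma~\ref{lem:tree},
\[
V\le\Gamma(\emptyset)\big(\sqrt\kappa+\rho(\ell)/\theta\big),\qquad
W\le\big(\sqrt\kappa+2\theta E\sqrt T\big)/\Gamma(\emptyset).
\]
Cutting off at $L>\ell$ does not increase the work, and changes $Y$ by at most $4\Gamma(\emptyset)\rho(L)/\theta$ in mean square. For large $L$ the resulting design belongs to $\mathcal D_L$. Let $L\to\infty$, then $\ell\to\infty$, then $\theta\downarrow0$.
\end{proof}

\begin{lemma}\label{lem:batch}
There are constants $A_L$, depending only on $L$, $|\mathcal A|$ and $\varepsilon$, such that under every law the following hold outside a Stage 0 event of probability at most $A_Ln^{-1/8}$.
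\begin{enumerate}[label=(\roman*),nosep]
\item $\hat V\hat W\le\min_{\mathcal D_L}VW+A_Ln^{-1/8}$.
\item Given Stage 0, a batch of size $w\ge\sqrt n$ is within total variation distance $A_Ln^{-1/8}$ of $N(\nu,\hat\kappa/w)$. Its work has mean at most $(1+A_Ln^{-1/8})w$ and variance at most $A_Lw$.
\end{enumerate}
\end{lemma}

\begin{proof}
Implied constants in this proof depend only on $L$, $|\mathcal A|$ and $\varepsilon$. On $\mathcal D_L$ we have $|Y|\le1+L^2$ and $1\le W\le L$. The quantities $EY$, $EY^2$ and $W$ are linear, with bounded coefficients, in finitely many moments of the cut-off replication, namely $E[X^r;\text{the run ends on the tick after }u]$ for $r=0,1,2$ and $|u|<L$. By Chebyshev's inequality, Stage 0 estimates all of these to within $n^{-1/8}$, except with probability $O(n^{-1/4})$. Then $V$ and $W$ are estimated to within $O(n^{-1/8})$, uniformly on $\mathcal D_L$. This proves (i) and the claims about work.

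For a batch $\xi$, the variable $\sqrt w(\xi-\nu)$ is a sum of $N_w=O(w)$ centered i.i.d.\ terms of size $O(w^{-1/2})$, plus an independent normal $Z$ with variance at least $\varepsilon$. For any Borel set $F$, the function $x\mapsto P(x+Z\in F)$ has third derivative $O(1)$. Replacing the terms one at a time by normals of equal variance therefore changes the law by $O(w^{-1/2})$ in total variation. The resulting normal has variance $\hat\kappa+w(V-\hat V)/N_w=\hat\kappa+O(n^{-1/8})$. Since $\hat\kappa\ge\varepsilon$, (ii) follows.
\end{proof}

For given $L$, only finitely many vectors $\hat\bk$ can occur. Enlarge $A_L$ so that it is nondecreasing and at least $L$, and so that it bounds $J$ and $\max\{1,\hat B\}/\zeta_j$ for each of the corresponding strategies. These are the constants used by RSP. Every batch then has size at least $n/A_L\ge n/\log n\ge\sqrt n$.

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
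The time bound holds by construction. The trivial answer is never wrong, so we may analyze RSP without the final halt.

In Stage 1 we have $0\le Y^\pm\le\sqrt s$ and
\begin{equation}\label{eq:tail}
EY^-=e_i(L)-e_i(s)\ \le\ e_i(L)\ \le\ EY^-+p_i(s)=EY^+ .
\end{equation}
Theorem 4 of Maurer and Pontil (2009) states that, for $N\ge2$ i.i.d.\ variables in $[0,b]$ with sample variance $S^2$,
\[
EY-\bar Y\le\sqrt{2S^2\log(2/\beta)/N}+7b\log(2/\beta)/(3(N-1))
\]
with probability at least $1-\beta$. By symmetry the same holds for $\bar Y-EY$. Taking $\beta=\varepsilon/(4k)$, we get $l_i\le e_i(L)\le r_i$ for all $i$, except with probability $\varepsilon/2$.

Condition on Stages 0 and 1. By Lemma~\ref{lem:batch}, the batches can be coupled with exact normals, and the overall probability that this fails is at most $(k+A_L)A_Ln^{-1/8}\le\varepsilon/2$. Under the coupling, Stage 2 is the ideal strategy at $h_i=(\nu_i+b_i)/\delta_0$. So, except with further probability $\alpha-\varepsilon$, we have $\nu_i+b_i\le\nu_K+b_K+\delta_0$ for all $i$. Since $\mu_i=\nu_i+e_i(L)$,
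\[
\mu_i-\mu_K\le\delta_0+(r_i-b_i)-(l_K-b_K)\le\hat\delta .
\]
The same three error probabilities bound each side of the interval.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:ci}(a) and~\ref{thm:sel}(a)]
Fix $\varepsilon$. As $t\to\infty$ we have $L\to\infty$ and $A_L\le\log t$. The statements below hold with probability tending to one, and implied constants do not depend on $\varepsilon$. By Lemmas~\ref{lem:design} and~\ref{lem:batch}, $\hat\kappa_i\le\kappa_i+3\varepsilon$.

\emph{Time.} Stage 0 uses $o(n)$ work. Even without its cap, a Stage 1 run has expected work at most $2E_i\sqrt T$, so Stage 1 uses $O(\varepsilon n)$ work by the law of large numbers. Stage 2 uses at most $(1+o(1))n$ work by Lemma~\ref{lem:batch}.

In each tick, either all cores are busy or every released run that has not ended advances. At most $L+s_0+A_LL$ ticks with an idle core occur before Stage 2 ends. Hence Stage 2 ends by time $(1+O(\varepsilon))t$. Likewise, every Stage 1 run starts by time $O(\varepsilon t)$, and it lasts at most $t$ ticks. For small $\varepsilon$ the final halt is therefore not invoked.

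\emph{Accuracy.} Both $Y^-$ and $Y^+$ have second moments at most $\rho(L)\to0$. Thus $\bar Y^\pm$ and $b_i$ are within $o_P(n^{-1/2})$ of their means, and $g_\pm=O(\varepsilon^2\log(1/\varepsilon))n^{-1/2}$. Also $p(s)\le p(t)+o(n^{-1/2})$, because either $s=t$ or $s\ge\varepsilon^6n$. By \eqref{eq:tail}, the interval has length at most
\[
p(t)+\big(2z_{\alpha-\varepsilon}\sqrt{\kappa+3\varepsilon}+O(\varepsilon)\big)n^{-1/2}.
\]
This proves Theorem~\ref{thm:ci}(a).

For selection, $Eb_i=e_i(L)-e_i(s_0)$, so
\[
\hat\delta-\delta_0\le\max_i\{e_i(s_0)-e_i(s)+p_i(s)\}-\{e_K(s_0)-e_K(s)\}+O(\varepsilon)n^{-1/2}.
\]
Since $s\ge s_0\ge\varepsilon^7t$, Assumption~\ref{as:bal} bounds the right side by $p(t)+o(\delta^*)+O(\varepsilon)n^{-1/2}$. Finally, $n\delta_0^2\le B_{\alpha-\varepsilon}(\bk+3\varepsilon\one)+\varepsilon$, which tends to $B_\alpha(\bk)$ as $\varepsilon\downarrow0$ by Lemma~\ref{lem:ideal}.
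\end{proof}

\section{Proofs of the Lower Bounds and Corollary~\ref{cor:pgs}}

\begin{lemma}\label{lem:embed}
Fix $L$ and laws $P_1,\dots,P_k$. There are laws $P_i^a$, $a\in\mathbb R$, with $P_i^0=P_i$ and the following properties.
\begin{enumerate}[label=(\roman*),nosep]
\item As $a\to0$, $dP_i^a/dP_i=1+O(a)$ uniformly, and $P_i^a$ has mean $\mu_i+a(\kappa_i^{(L)})^{1/2}+O(a^2)$.
\item Given independent unit-variance Brownian motions with unknown drifts $a_1,\dots,a_k$, one can simulate exactly any procedure on $(P_1^{a_1},\dots,P_k^{a_k})$ by reading initial segments of their paths.
\item If all drifts are zero and the procedure uses at most $n$ ticks of work, the total length read exceeds $n+n^{2/3}$ with probability $O(n^{-1/3})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a system and a node $u$. Let $P_u$ be the law of the outcome $z$ of the next tick, which is a report or a final output. If $u\in\mathcal N_L$ and $\gamma(u)>0$, let $\psi_u(z)$ be the resulting increment of $M$ divided by $\sqrt{\gamma(u)}$. Otherwise let $\psi_u=0$. These variables are centered and uniformly bounded. Their variances $\iota(u)$ are $v(u)/\gamma(u)$ and $0$, respectively.

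We generate the tick by Skorokhod's construction. With probability $P_u(\psi_u=0)$, draw $z$ from $P_u$ conditioned on $\psi_u=0$. Otherwise draw a pair $(z^-,z^+)$ with $x=\psi_u(z^-)<0<y=\psi_u(z^+)$ from the law proportional to $(y-x)P_u(dz^-)P_u(dz^+)$. Continue reading the system's Brownian motion until its increment hits $x$ or $y$, and return the corresponding outcome.

With zero drift, $y$ is hit with probability $|x|/(y-x)$ and the mean exit time is $|x|y$. Integrating over the pair shows that the outcome has law $P_u$ and that the length read has mean $\iota(u)$. The length also has a uniformly bounded second moment. With drift $a$, the probabilities of hitting $y$ and $x$ are
\[
e^{ay}\frac{\sinh(a|x|)}{\sinh(a(y-x))}\qquad\text{and}\qquad e^{ax}\frac{\sinh(ay)}{\sinh(a(y-x))}.
\]
So the outcome has density $1+a\psi_u(z)+O(a^2)$ with respect to $P_u$.

These transition laws define $P^a$, and the strong Markov property gives (ii). At most $L$ ticks of a replication are altered, so $dP^a/dP=1+a\sum\psi+O(a^2)$, where the sum runs along the replication. Part (i) follows from
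\[
E\Big[X\sum\psi\Big]=\sum_{\gamma>0}\pi v/\sqrt\gamma=\sqrt{\kappa^{(L)}} .
\]

For (iii), let $\varphi=0$ at completed runs and outside $\mathcal N_L$. On $\mathcal N_L$, define it backwards by
\[
\varphi(u)=\max\{0,\ \iota(u)-1+E[\varphi(\text{next state})\mid u]\}.
\]
Then $\varphi(\emptyset)$ is the maximum of $\sum_S\pi(\iota-1)$ over subtrees $S\subseteq\mathcal N_L$. This maximum is zero, by \eqref{eq:iso} with $\chi(g)=\one\{g>0\}/g$.

List the ticks executed by all cores in chronological order, breaking ties by core number. After $j$ of them, put
\[
\Xi_j=(\text{total length read})-j+\sum_{\text{replications started}}\varphi(\text{current state}).
\]
Starting a replication adds $\varphi(\emptyset)=0$. Advancing any replication has nonpositive conditional drift, by the definition of $\varphi$. Thus $\Xi$ is a supermartingale started at zero whose increments have bounded conditional second moments. Since $\varphi\ge0$, the length read exceeds $j$ by at most the martingale part of $\Xi_j$. At termination that part has variance $O(n)$, and Chebyshev's inequality gives (iii).
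\end{proof}

We use the following consequence of Cauchy--Schwarz twice. If a likelihood ratio has a bounded second moment under zero drift, then events whose probability vanishes under zero drift also have vanishing probability under the alternative. Below, $n=ct$.

\begin{proof}[Proof of Theorem~\ref{thm:ci}(b)]
Suppose that, along a subsequence, the length is at most $(1-\eta)\Lambda$ with probability tending to one. Choose $\lambda<1$ and $L$ with $\lambda\sqrt{\kappa^{(L)}/\kappa}>1-\eta$, and put $a=\lambda z_\alpha/\sqrt n$.

Obtain $Q^+$ from $P^a$ by setting $X=1$ whenever $T>t$, and $Q^-$ from $P^{-a}$ by setting $X=0$ whenever $T>t$. No replication receives more than $t$ ticks, so these changes do not affect the procedure. By Lemma~\ref{lem:embed}(i), the means $\mu^\pm$ of $Q^\pm$ eventually satisfy
\[
\mu^+-\mu^-=P(T>t)+2a\sqrt{\kappa^{(L)}}+o(\Lambda)>(1-\eta)\Lambda .
\]

Simulate the procedure from a Brownian path on $[0,n/\lambda]$. Let $F$ be the event that the path runs out or the interval is longer than $(1-\eta)\Lambda$. Under zero drift $P(F)\to0$, by Lemma~\ref{lem:embed}(iii). The same holds under drift $a$, whose likelihood ratio has the bounded second moment $e^{a^2n/\lambda}$.

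Declare the drift to be $+a$ if $F$ does not occur and the upper endpoint is at least $\mu^+$. Otherwise declare $-a$. Under $+a$, validity at $Q^+$ bounds the error by $\alpha+o(1)$. Under $-a$, an error forces the lower endpoint above $\mu^-$, which has probability at most $\alpha$. But by the Neyman--Pearson lemma, the two errors sum to at least $2\Phi(-\sqrt\lambda z_\alpha)>2\alpha$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sel}(b)]
Suppose that $P(\hat\delta\le(1-\eta)\delta^*)\to1$ along a subsequence. Put $B=B_\alpha(\bk)>0$, $\lambda=1-\eta/2$ and $\Delta=\lambda\sqrt{B/n}$. By Lemmas~\ref{lem:tree} and~\ref{lem:ideal}(i), we can fix $L$ so that all $\kappa_i^{(L)}>0$ and $B_\alpha(\bk^{(L)})>\lambda B$. We construct ideal strategies for the variances $\bk^{(L)}$ that contradict this inequality.

Use $J$ steps of a common length $\zeta=\lambda B/J$, with $J$ so large that $\lambda^2B+k\zeta<\lambda B$. Multiply the observations of system $i$ by $\zeta$ and join these increments by independent Brownian bridges, whose law does not involve $h$. This produces a Brownian motion $\beta_i$ with drift $h_i$ and variance $\kappa_i^{(L)}$. The process
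\[
r\mapsto\frac{\beta_i(\Delta^2r)}{\Delta(\kappa_i^{(L)})^{1/2}}
\]
has unit variance and drift $a_i=\Delta h_i/(\kappa_i^{(L)})^{1/2}$. Feed these processes to Lemma~\ref{lem:embed}, taking a new step whenever more of a path is needed. Return the selection of the simulated procedure, or an arbitrary system if the steps run out.

Let $F$ be the event that the steps run out or $\hat\delta>(1-\eta)\delta^*$. Reading total length $n+n^{2/3}$ requires duration at most $\lambda^2B+k\zeta+o(1)$, so $P_0(F)\to0$. The likelihood ratio of $h$ to $0$ has second moment at most $\exp(\lambda B\max_ih_i^2/\kappa_i^{(L)})$. Hence $P_h(F)\to0$ uniformly on $[-H,H]^k$, for every $H$.

Fix such an $h$, with best index $*$. In the instance $(P_i^{a_i})_i$, change the outputs of runs with $T>t$ to $1$ for system $*$ and to $0$ for the other systems. This does not affect the procedure. The original means are equal, so by Lemma~\ref{lem:embed}(i) and Assumption~\ref{as:bal}, the new mean of $*$ exceeds that of $i\ne*$ by
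\[
\Delta(h_*-h_i)+p_*(t)-e_*(t)+e_i(t)+o(\delta^*)=\Delta(h_*-h_i)+p(t)+o(\delta^*),
\]
uniformly in $h$. If $h_i<h_*-1$, this gap is at least $\lambda\delta^*-o(\delta^*)$, and so it eventually exceeds $(1-\eta)\delta^*$.

Outside $F$, an error of the ideal strategy is therefore a violation of the reported tolerance on the modified instance. By validity, the strategy has error at most $\alpha+o(1)$ on $[-H,H]^k$. Its duration is $\lambda B$, so Lemma~\ref{lem:ideal}(ii) gives $B_\alpha(\bk^{(L)})\le\lambda B$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pgs}]
For the lower bound, take $t=\lfloor(1-\eta)t_\delta\rfloor$. Assumption~\ref{as:bal} holds and $\delta\le\sqrt{1-\eta}\,\delta^*$, so Theorem~\ref{thm:sel}(b) applies.

For the upper bound, let $\varepsilon<\alpha/2$ and run RSP at level $\alpha-\varepsilon$, with $n=\delta^{-2}$ and without the final halt. After Stage 0, set $t=\lceil(1+\sqrt\varepsilon)\hat B/(c\delta^2)\rceil$. Batches still have size at least $n/A_L$, so the proof of Theorem~\ref{thm:valid} applies, conditionally on Stage 0. If $\hat\delta\le\delta$, return $K$. Otherwise complete $\lceil2\delta^{-2}\log(2k/\varepsilon)\rceil$ fresh replications of each system and return the one with the largest sample mean. By Hoeffding's inequality this errs with probability at most $\varepsilon$, so the PGS guarantee holds.

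With probability tending to one, $\hat B$ takes one of finitely many positive values, each at most $B_{\alpha-2\varepsilon}(\bk+3\varepsilon\one)+\varepsilon$. For each value, $t$, $s$ and $s_0$ are of order $t_\delta$, so $p(s_0)=o(\delta)$. The estimates in the proof of Theorem~\ref{thm:sel}(a) give
\[
\hat\delta\le(1+\sqrt\varepsilon)^{-1/2}\delta+O(\varepsilon)\delta\le\delta
\]
for small $\varepsilon$. They also bound the finishing time by $t+O(\varepsilon)t_\delta$. By Lemma~\ref{lem:ideal}, this is at most $(1+\eta)t_\delta$ for small $\varepsilon$.
\end{proof}

\end{document}
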